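# The Constant Term Beyond K/2 Degrees of Freedom for Circulant Algebraic Cross Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gül, Bölcskei, and Shamai, 2018, studied an injectivity condition under which a $K$-user constant single-antenna interference channel has sum-capacity $\frac K4\log\mathsf{snr}+o(\log \mathsf{snr})$. We prove a lower bound on the shortfall from $\frac K4\log\mathsf{snr}$ in terms of an arithmetic height of the cross gains. It applies to fully connected Gaussian channels with $K\ge3$ whose matrix has unit-norm rows and, up to row scaling, circulant cross gains. Every fully connected three-user matrix has a scaled version of this form. If no direct link is stronger than the total interference at its receiver, the bound is attained by every such matrix that has algebraic entries and satisfies the injectivity condition. This determines the sum-capacity of these channels to within $o(1)$.

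## I. INTRODUCTION

Interference alignment [1] yields $K/2$ degrees of freedom (DoF) in almost all constant single-antenna interference channels (ICs) [3], but in no fully connected IC with rational gains and $K\geq 3$ [2]. Following the DoF-formulas in [4], [5], Stotz et al. [6] showed that an injectivity condition guarantees $1/2$ DoF per user. Gül, Bölcskei, and Shamai [7] proved it necessary for almost all fully connected ICs; see also [8]. Their argument starts from a balancing property: the entropy of the interference equals that of a single input, up to a small relative error.

These results fix the sum-capacity up to $o(\log\mathsf{snr})$. For the symmetric IC, Ordentlich, Erez, and Nazer [9] obtained a constant gap outside an outage set, and Nam [10] derived outer bounds and studied their high-SNR offset. To our knowledge, the constant term of the sum-capacity has not been determined for any fixed fully connected IC with $K\ge 3$ users and $K/2$ DoF.

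The present paper determines how accurate the balancing can be when the cross gains are circulant. For codes of any block-length operating within a constant of $\frac K4\log\mathsf{snr}$, the interference must carry asymptotically at least $\Omega$ more nats per channel use than an input, on average over the users. Here $\Omega$ is a height that involves all Galois conjugates of the cross gains. A matching construction gives
$$\overline C(\mathbf H;\mathsf{snr})=\frac K4\log\mathsf{snr}-\frac K2\,\Omega+o(1)$$
for algebraic cross gains, unit-norm rows, and direct gains that obey a size bound and a Diophantine form of the injectivity condition. The size bound is sharp. We do not treat general cross gains for $K\ge4$.

Related constants appear in Tao's half-bit bound for the entropy of a sum [11] and in the bounds on sums of algebraic dilates of finite sets in [12], [13]. Those results do not give a loss proportional to the block-length in the presence of noise. Our converse borrows the fibring inequality and penalized minimization from Gowers, Green, Manners, and Tao [14], and their use for controlling long sums from Raghavan [15]. Lemma 2 is an elementary instance of arithmetic ampleness [16]. The construction combines alignment over number fields [3] with a random projection argument in the spirit of Kaufman [17].

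## II. SYSTEM MODEL

Let $K\geq3$ and index the users modulo $K$. The real-valued channel is
$$Y_i=\sqrt{\mathsf{snr}}\sum_{j}h_{ij}X_j+Z_i,$$
with i.i.d. standard Gaussian noise, average input power at most one, and $\mathbf H=(h_{ij})$ known to all terminals. Logarithms are natural. By Fano's inequality and random coding (cf. [4]), the sum-capacity is
$$\overline C(\mathbf H;\mathsf{snr})=\sup\frac1n\sum_i I(X_i;Y_i),\tag{1}$$
where the supremum is over $n$ and independent $X_i\in\mathbb R^n$ with $\mathbb E|X_i|^2\le n$. We study the gap
$$\Gamma(\mathsf{snr}):=\frac K4\log\mathsf{snr}-\overline C(\mathbf H;\mathsf{snr}).$$

Call $\mathbf H$ *cross-circulant* if
$$h_{ii}=\frac{g_i}{\sqrt{1+g_i^2}},\qquad h_{i,i+s}=\frac{a_s}{\sqrt{1+g_i^2}},\quad s=1,\dots,K-1,$$
for nonzero reals $g_i,a_s$ with $\sum_sa_s^2=1$. The rows then have unit norm, and $g_i^2$ is the signal-to-interference ratio at receiver $i$.

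As in [7], a *scaled version* of a matrix is obtained by multiplying rows and columns by nonzero constants. For $K=3$, nonzero cross gains are determined up to scaling by
$$\chi:=\frac{h_{13}h_{21}h_{32}}{h_{12}h_{23}h_{31}}.$$
Hence every fully connected three-user matrix has a cross-circulant scaled version, with $a_2/a_1=\chi^{1/3}$. Scaling can change the constant term, and our statements concern this normalized version.

## III. MAIN RESULT

For $m\in\mathbb Z^{K-1}$, the monomial $a^m=\prod_sa_s^{m_s}$ has *degree* $\sum_s m_s$ and *weight* $\sum_s sm_s \bmod K$. Let $F\subset\mathbb R$ be the field generated by the monomials of degree and weight zero. Set
$$\tau:=\frac{a_2}{a_1},\qquad b_s:=\frac{a_s}{a_1\tau^{s-1}},\qquad \gamma_i:=\frac{g_ia_2}{a_1^2}.$$
Then $F=\mathbb Q(\tau^K,b_1,\dots,b_{K-1})$.

The injectivity condition of [6], [7] asks for a scaled version in which no diagonal entry lies in the field generated by the off-diagonal entries. For cross-circulant $\mathbf H$, it holds exactly when $\gamma_i\notin F$ for all $i$. Indeed, multiplying row $i$ by $\sqrt{1+g_i^2}\,\tau^{i+1}/a_1$ and column $j$ by $\tau^{-j}$ produces diagonal entries $\gamma_i$ and off-diagonal entries in $F$. The other direction follows from the scaling-invariant expressions
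$$\gamma_i=\frac{h_{ii}h_{i-1,i+1}}{h_{i,i+1}h_{i-1,i}},\qquad \tau^K=\prod_i\frac{h_{i,i+2}}{h_{i,i+1}},\qquad \frac{b_{s+1}}{b_s}=\frac{h_{0,s+1}h_{1,2}}{h_{1,s+1}h_{0,2}}.$$

Suppose that $d:=[F:\mathbb Q]$ is finite. Put $E:=F(\tau)$ and $d':=[E:F]$. Choose an integer $t\geq1$ such that all $\alpha_s:=ta_s/a_1$ lie in the ring of integers $\mathcal O_E$, and let $\mathfrak a$ be the ideal they generate. Define
$$\Omega:=\frac1{d'}\Bigg(\sum_{\sigma:E\to\mathbb C}\frac12\log\sum_s|\sigma\alpha_s|^2-\log \mathrm N\mathfrak a\Bigg),\tag{2}$$
where $\mathrm N\mathfrak a=|\mathcal O_E/\mathfrak a|$. This is $d$ times the absolute logarithmic Euclidean height of $(a_1:\dots:a_{K-1})$, and it is nonnegative. If $d$ is infinite, set $\Omega:=\infty$.

For finite $d$, we use a quantitative form of $\gamma\notin F$.

**Condition (D).** For every $\varepsilon>0$ there is $c>0$ such that
$$|\gamma u+v|\ge cN^{1-2d-\varepsilon}$$
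whenever $u,v\in\mathcal O_F$ are not both zero and all their conjugates have modulus at most $N$.

**Theorem 1.** *Let $\mathbf H$ be cross-circulant and let $g_*:=\max\{1,|g_1|,\dots,|g_K|\}$.*

*(i) Without further assumptions,*
$$\liminf_{\mathsf{snr}\to\infty}\Gamma(\mathsf{snr})\ge\frac K2(\Omega-\log g_*).$$

*(ii) If $d<\infty$ and every $\gamma_i$ satisfies (D), then*
$$\limsup_{\mathsf{snr}\to\infty}\Gamma(\mathsf{snr})\le\frac K2\,\Omega.$$

*In particular, if the assumptions of (ii) hold and all $|g_i|\le1$, then*
$$\overline C(\mathbf H;\mathsf{snr})=\frac K4\log\mathsf{snr}-\frac K2\,\Omega+o(1).\tag{3}$$

*Proof:* See Section V.

**Remark 1.** A consequence of Schmidt's subspace theorem [18] is that $|\sum_{j=1}^r x_j\omega_j|\ge c_\varepsilon|x|^{1-r-\varepsilon}$ for nonzero $x\in\mathbb Z^r$, provided the $\omega_j$ are real algebraic and linearly independent over $\mathbb Q$. Hence every real algebraic $\gamma\notin F$ satisfies (D). For matrices with algebraic entries, the assumption in (ii) is therefore exactly the injectivity condition.

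Almost every real $\gamma$ also satisfies (D). Distinct elements of $\mathcal O_F$ with conjugates bounded by $N$ are at least $(2N)^{1-d}$ apart. For $\gamma$ in a bounded interval, each of the $O(N^d)$ choices of $u\neq0$ thus has $O(|u|N^{d-1})$ relevant partners $v$. Each pair excludes an interval of length $2N^{1-2d-\varepsilon}/|u|$. The total is $O(N^{-\varepsilon})$, and the Borel–Cantelli lemma applies along $N=2^j$.

**Remark 2.** For $K=3$ we have $F=\mathbb Q(\chi)$. If $c\prod_k(x-\chi_k)$ is the primitive integer minimal polynomial of $\chi$, then (3) reads
$$\overline C=\frac34\log\mathsf{snr}-\frac12\log|c|-\frac34\sum_{k=1}^d\log\big(1+|\chi_k|^{2/3}\big)+o(1).$$
For example, $a_2/a_1=p/q$ in lowest terms gives the limiting gap $\frac34\log(p^2+q^2)$.

**Remark 3.** Consider the symmetric IC with cross gains $1$ and direct gain $g$, where $g^2\le K-1$. Here $\Omega=\frac12\log(K-1)$. Absorbing the row norm into $\mathsf{snr}$ gives
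$$\overline C=\frac K4\log\Big(\mathsf{snr}\Big(1+\frac{g^2}{K-1}\Big)\Big)+o(1)$$
for almost all such $g$, including all irrational algebraic ones.

**Remark 4.** The threshold $|g_i|\le1$ cannot be raised. If all $|g_i|=g>1$, the bound in (ii) improves by $\frac K2\log\frac{1+g^2}{2g}>0$, as shown at the end of Section V. Together with (i), this leaves less than half a bit per user undetermined in that case.

## IV. ABSORPTION RESULTS

A *source* $\mathbf U=(U,S)$ consists of $U\in\mathbb R^n$ with finite second moment and side information $S$ such that
$$\mathsf h(\mathbf U):=\tfrac1nh(U|S)>-\infty.$$
In a sum of sources, **every occurrence denotes an independent copy**, and all side information is retained. Linear maps act on $U$ only. A *refinement* of $\mathbf U$ is a source of the form $(U,(S,S'))$. We write $\mathbf Z$ for a standard Gaussian vector without side information. Constants $C$ may change from line to line but never depend on $n$.

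Define
$$D(\mathbf U,\mathbf V):=\mathsf h(\mathbf U+\mathbf V)-\mathsf h(\mathbf U)\ge0.$$
This is $\frac1nI(V;U+V)$ conditioned on the side information. It is unchanged when the same invertible linear map acts on both arguments. Data processing gives the first of the following inequalities, which implies the second:
$$D(\mathbf U+\mathbf W,\mathbf V)\le D(\mathbf U,\mathbf V),\qquad D(\mathbf U,\mathbf W)\le D(\mathbf U,\mathbf V)+D(\mathbf V,\mathbf W).\tag{4}$$
If observations $O_j$ are conditionally independent given $U$, then
$$I(U;O_1,\dots,O_r)\le\sum_jI(U;O_j).\tag{5}$$
We also use that $\mathsf h(\mathbf U+e^{-\ell}\mathbf Z)$ is nonincreasing in $\ell$, while $\mathsf h(\mathbf U+e^{-\ell}\mathbf Z)+\ell$ is nondecreasing.

Let $\Pi$ be an orthogonal matrix with $\Pi^K=I$, and set
$$A_s:=a_s\Pi^s,\qquad\mathcal A\mathbf U:=\sum_{s=1}^{K-1}A_s\mathbf U,\qquad\Delta(\mathbf U):=\mathsf h(\mathcal A\mathbf U)-\mathsf h(\mathbf U).$$
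The entropy power inequality, in the form $h(\sum_s a_sU_s)\ge\sum_s a_s^2h(U_s)$ for independent $U_s$ [19], shows that $\Delta\ge0$. Moreover, $\Delta(\mathbf Z)=0$ and $\Delta(\lambda\Pi^r\mathbf U)=\Delta(\mathbf U)$ for $\lambda\ne0$.

We have $\mathsf h(A_1\mathbf U+A_2\mathbf U)\le\mathsf h(\mathcal A\mathbf U)$. Together with the Ruzsa triangle inequality $h(U-W)+h(V)\le h(U+V)+h(V+W)$ for independent vectors [20], this yields
$$D(A_2\mathbf U,A_1\mathbf U)\le\Delta(\mathbf U)+C,\qquad \mathsf h(\mathbf U-\mathbf U)\le\mathsf h(\mathbf U)+2\Delta(\mathbf U)+C.\tag{6}$$

Let $\mathbf U\,|\,\mathbf U+\mathbf V$ denote the refinement of $\mathbf U$ that reveals $U+V$ and the side information of $\mathbf V$. Its normalized entropy is $\mathsf h(\mathbf U)+\mathsf h(\mathbf V)-\mathsf h(\mathbf U+\mathbf V)$. The fibring inequality (cf. [14]) states that
$$\Delta(\mathbf U+\mathbf V)+\Delta(\mathbf U\,|\,\mathbf U+\mathbf V)\le\Delta(\mathbf U)+\Delta(\mathbf V).\tag{7}$$
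To verify it, put $\bar U=\sum A_sU_s$ and $\bar V=\sum A_sV_s$. Conditionally on all side information,
$$h(\bar U)+h(\bar V)=h(\bar U+\bar V)+h(\bar U|\bar U+\bar V)\ge h(\bar U+\bar V)+h\big(\bar U\,|\,(U_s+V_s)_s\big).$$
Subtracting the corresponding identity for $U,V$ gives (7). Taking $\mathbf V=\nu\mathbf Z$ in (7), we obtain the two equivalent statements
$$\Delta(\mathbf U+\nu\mathbf Z)\le\Delta(\mathbf U),\qquad D(\mathcal A\mathbf U,\nu\mathbf Z)\le D(\mathbf U,\nu\mathbf Z).\tag{8}$$

For $m\ge0$ of degree $k$, let $N_m:=k!/\prod_s m_s!$. Call $\lambda\neq0$ *$(k,r)$-admissible* if
$$\lambda=\sum_mc_ma^m,\qquad c_m\in\mathbb Z,\qquad\sum_m\frac{c_m^2}{N_m}\le\frac1{4k^2},\tag{9}$$
where the sums run over $m\geq0$ of degree $k$ and weight $r$. In this case $\sum_mc_mA^m=\lambda\Pi^r$.

The first lemma takes the place of the induction over polynomials in [7]. Its essential feature is that the coefficient of $k\delta$ in (10) is one.

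**Lemma 1.** *Let $\Delta(\mathbf U_0)\le\delta\le\delta_0$, $k\ge1$, and $0<\theta\le1$. There is a refinement $\mathbf U$ of $\mathbf U_0$ with $\mathsf h(\mathbf U_0)-\mathsf h(\mathbf U)\le k\delta/\theta$ such that $\mathbf T:=\mathcal A^k\mathbf U-\mathcal A^k\mathbf U$ satisfies*
$$\mathsf h(\mathbf T)\le\mathsf h(\mathbf U)+k(\delta+C\theta)+C,\tag{10}$$
$$D(\mathbf T,\lambda\Pi^r\mathbf U)\le C\quad\text{for all $(k,r)$-admissible }\lambda.\tag{11}$$
*The constant $C$ depends only on $a$ and $\delta_0$.*

*Proof:* Put $\eta=\theta/k$ and $\zeta=\theta K^{-k}$. The functional $\Delta-\eta\mathsf h$ is bounded below on refinements of $\mathbf U_0$. Choose a refinement $\mathbf U$ whose value is within $\zeta$ of the infimum and no larger than the value at $\mathbf U_0$. Then
$$\Delta(\mathbf U)+\eta\big(\mathsf h(\mathbf U_0)-\mathsf h(\mathbf U)\big)\le\delta,$$
which bounds the entropy loss.

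Let $\mathbf W$ be any source. Revealing $W+A^mU$ and the side information of $\mathbf W$ refines $\mathbf U$ and lowers $\mathsf h$ by $D(\mathbf W,A^m\mathbf U)$. By near-minimality, it lowers $\Delta$ by at most $\eta D(\mathbf W,A^m\mathbf U)+\zeta$. Hence (7) gives
$$\Delta(\mathbf W+A^m\mathbf U)\le\Delta(\mathbf W)+\eta D(\mathbf W,A^m\mathbf U)+\zeta.\tag{12}$$

The source $\mathcal A^j\mathbf U$ has $(K-1)^j$ summands, with $A^m\mathbf U$ occurring $N_m$ times for each $m$ of degree $j$. Start from $A_1^j\mathbf U$ and add the others one at a time. With $x_j:=\mathsf h(\mathcal A^j\mathbf U)-\mathsf h(\mathbf U)$, telescoping (12) yields
$$x_{j+1}-x_j=\Delta(\mathcal A^j\mathbf U)\le\delta+\eta\big(x_j-j\log|a_1|\big)+\theta,\qquad j\le k.$$
Thus $x_{j+1}\le(1+1/k)x_j+C$, and so $x_j\le Ck$ for $j\le k$. Substituting this back shows $\Delta(\mathcal A^j\mathbf U)\le\delta+C\theta$. Summing over $j<k$ and applying (6) to $\mathcal A^k\mathbf U$ proves (10).

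Let $\mathbf S_J$ be the sum of $J$ copies of $\mathbf U$. If $2\le J\le N_m$ for some $m$ of degree $k$, then
$$\mathsf h(\mathbf S_J)-\mathsf h(\mathbf U)\le x_k-\log|a^m|\le Ck.$$
The increments of $\mathsf h(\mathbf S_J)$ are nonincreasing by (4), so $D(\mathbf S_J,\mathbf U)\le Ck/(J-1)$.

For $c_m\ne0$ in (9), put $J_m=\lfloor N_m/|c_m|\rfloor$. Since $N_m\geq4|c_m|$, we have $J_m-1\ge N_m/(2|c_m|)$. Among the $N_m$ summands $\operatorname{sgn}(c_m)A^m\mathbf U$ of $\mathbf T$, select $|c_m|$ disjoint groups of size $J_m$.

Let $U'$ be one further copy of $U$. For each group, observe $U'$ plus the sum of the copies of $U$ in that group. These observations and the unused summands determine $T+\lambda\Pi^rU'$. By (5),
$$D(\mathbf T,\lambda\Pi^r\mathbf U)\le\sum_m|c_m|\,D(\mathbf S_{J_m},\mathbf U)\le Ck\sum_m\frac{c_m^2}{N_m}\le C.\qquad\blacksquare$$

The height enters through the existence of very small admissible numbers.

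**Lemma 2.** *For every finite $\Omega'<\Omega$ there are arbitrarily large $k$ for which some $\lambda$ with $|\lambda|\le e^{-k\Omega'}$ is $(k,r)$-admissible for some $r$.*

*Proof:* Multiplying $\sum c_ma^m$ by $(a_1a_2)^j$ decreases its modulus and raises the degree by $2j$. It also divides $\sum c_m^2/N_m$ by at least $\binom{2j}{j}\ge2^j$. We call this operation padding.

First let $d=\infty$. Some $\xi=a^m/a^{m'}$ is transcendental, where $m,m'\ge0$ have equal degree and weight. Fix $p$. For large $N$, the pigeonhole principle gives integers $|c_i|\le N$ with $0<|\sum_{i=0}^pc_i\xi^i|=O(N^{-p})$. Multiply by $a^{pm'}$ and pad with $j=\lceil3\log_2N\rceil$. The result is admissible, with $k=6\log_2N+O(1)$. As $p$ is arbitrary, the claim follows.

Now let $d<\infty$ and let $k$ run through multiples of $K$. Let $\mathcal M_k$ be the set of $m\ge0$ of degree $k$ and weight zero. The numbers $\alpha^m$, $m\in\mathcal M_k$, lie in $\mathcal O_F$. Denote their integer span by $\Lambda_k$. Fix an extension to $E$ of each embedding $\sigma$ of $F$, and put $\rho_\sigma=(\sum_s|\sigma\alpha_s|^2)^{1/2}$. This does not depend on the extension, because $\alpha_s^K\in F$. Thus
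$$\Omega=\sum_{\sigma:F\to\mathbb C}\log\rho_\sigma-\frac1{d'}\log\mathrm N\mathfrak a.$$

*Real coefficients.* The vectors $v_\sigma=(\sqrt{N_m}\,\sigma(\alpha^m)\rho_\sigma^{-k})_{m\in\mathcal M_k}$ have inner products
$$\langle v_\sigma,v_{\sigma'}\rangle=\frac1K\sum_{\omega^K=1}\Bigg(\frac{\sum_s\omega^s\,\sigma\alpha_s\,\overline{\sigma'\alpha_s}}{\rho_\sigma\rho_{\sigma'}}\Bigg)^k.$$
The bracket has modulus less than one unless $(\omega^s\sigma\alpha_s)_s$ and $(\sigma'\alpha_s)_s$ are proportional. Proportionality forces $\sigma=\sigma'$ on the generators of $F$, and then $\omega=1$. So the Gram matrix tends to $I/K$. For large $k$ and every $x\in F$, we can therefore solve
$$\sum_my_m\sigma(\alpha^m)=\sigma x\ \text{ for all }\sigma,\qquad\sum_m\frac{|y_m|^2}{N_m}\le C\max_\sigma\frac{|\sigma x|^2}{\rho_\sigma^{2k}}.\tag{13}$$
The system is invariant under complex conjugation, so $y$ can be taken real. In particular, $\Lambda_k$ has rank $d$.

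*A small element.* Fix $k_1$ and an integer $q\ge1$ with $q\mathcal O_F\subset\Lambda_{k_1}$. Then $\Lambda_k$ contains $q\mathfrak b$, where $\mathfrak b$ is the ideal of $\mathcal O_F$ generated by $\Lambda_{k-k_1}$. Its generators include all pure powers $\alpha_s^{k-k_1}$, so $\mathfrak b\mathcal O_E=\mathfrak a^{k-k_1}$. Hence $\Lambda_k$ has index at most $C(\mathrm N\mathfrak a)^{k/d'}$ in $\mathcal O_F$. Minkowski's theorem gives $0\ne x\in\Lambda_k$ with
$$|x|\le C\rho_{\rm id}^ke^{-k\Omega},\qquad|\sigma x|\le\rho_\sigma^k\quad(\sigma\ne{\rm id}).$$
For this $x$, the last expression in (13) is bounded.

*Rounding.* Write $x=\sum c'_m\alpha^m$ with integers $c'_m$. Then $y-c'$ lies in the real span of the rational linear relations among the $\alpha^m$, $m\in\mathcal M_k$.

Consider the rational polynomials that vanish at $\alpha$ and whose monomials share one degree and one weight. By Hilbert's basis theorem, finitely many of them generate the same ideal, and we may take these to have integer coefficients. The relations above are therefore spanned by $O(k^K)$ monomial multiples of these fixed polynomials.

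Express $y-c'$ as a real combination of those multiples and round the multipliers to integers. This gives integers $c_m$ with $\sum c_m\alpha^m=x$ and $\sum|c_m-y_m|=O(k^K)$. Consequently,
$$0<\Big|\sum_m c_ma^m\Big|=\frac{|x|}{\rho_{\rm id}^k}\le Ce^{-k\Omega},\qquad\sum_m\frac{c_m^2}{N_m}=O(k^{2K}).$$
Padding with $j=O(\log k)$ completes the proof. $\blacksquare$

The last lemma shows that if $\Delta$ is small on a range of scales, then on that range the interference absorbs the desired signal, whatever the direct gain.

**Lemma 3.** *For each real $g\ne0$ there is $C$, depending only on $a$ and $g$, with the following property. If $w\ge C$, $0<\kappa\le1$, $\nu>0$, and*
$$\Delta(\mathbf V)\le\kappa^2,\qquad\mathbb E|V|^2\le n\nu^2e^{2w},\qquad D(\mathbf V,\nu\mathbf Z)\le1,$$
*then $D(\mathcal A\mathbf V,g\mathbf V)\le C(\kappa w+\log w)$.*

*Proof:* Put $\gamma=ga_2/a_1^2$ and $k=\lceil C_1w\rceil$. Since $\sum_mN_ma^{2m}=1$ over $m\geq0$ of degree $k$, some $m$ has $N_ma^{2m}\ge(k+1)^{-K}$. Let
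$$q=\big\lfloor(k+1)^{-2K}/|a^m|\big\rfloor,$$
let $p$ be an integer nearest to $\gamma q$, and set $\beta=p/q$. As $\max_s|a_s|<1$, a suitable $C_1$ ensures $q\ge e^w$ for large $w$. Also $p^2/N_m$ and $q^2/N_m$ are $O(k^{-3K})$, so $pa^m$ and $qa^m$ are admissible.

Apply Lemma 1 with $\delta=\kappa^2$ and $\theta=\kappa$, and call the refinement $\mathbf V'$. By (4), (10), and (11),
$$\mathsf h(qA^m\mathbf V'+pA^m\mathbf V')\le\mathsf h(\mathbf T)+C\le\mathsf h(\mathbf V')+Ck\kappa+C.$$
The left side equals $\mathsf h(\mathbf V'+\beta\mathbf V')+\log|qa^m|$, and $\log|qa^m|\ge-C\log k$. Discarding the extra side information of the two copies raises the entropy by at most $2(\mathsf h(\mathbf V)-\mathsf h(\mathbf V'))\le2k\kappa$. Hence
$$D(\mathbf V,\beta\mathbf V)\le C(\kappa w+\log w).$$

Next split $V_1+\nu Z+\gamma V_2$ into the two observations $V_1+\beta V_2$ and $\nu Z+(\gamma-\beta)V_2$. Since $|\gamma-\beta|\le e^{-w}$, (5) and the capacity of the Gaussian channel give
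$$D(\mathbf V,\gamma\mathbf V)\le D(\mathbf V,\nu\mathbf Z)+D(\mathbf V+\nu\mathbf Z,\gamma\mathbf V)\le1+D(\mathbf V,\beta\mathbf V)+\tfrac12\log2.$$
Finally, $M:=A_1^2A_2^{-1}$ satisfies $\gamma M=gI$. By (4),
$$D(\mathcal A\mathbf V,g\mathbf V)\le D(A_1\mathbf V,M\mathbf V)+D(M\mathbf V,\gamma M\mathbf V)=D(A_2\mathbf V,A_1\mathbf V)+D(\mathbf V,\gamma\mathbf V),$$
and (6) finishes the proof. $\blacksquare$

## V. PROOF OF THEOREM 1

After rescaling the outputs, the channel is
$$Y_i=g_iX_i+\sum_sa_sX_{i+s}+\nu_iZ_i,\qquad\nu_i^2=(1+g_i^2)/\mathsf{snr}.$$

### A. Proof of (i)

We show that good inputs look continuous on a long range of coarse scales and discrete on a long range of fine scales. Adding a copy dilated by a small $\lambda$ must then raise the entropy by almost $\log(1/|\lambda|)$. Lemmas 1 and 2 turn this into a lower bound on $\Delta$.

*Step 1: Reduction to $\Delta$.* We may assume that the limit inferior is not $+\infty$. Work along a sequence of SNRs attaining it, so that $\Gamma$ is bounded above. Constants may depend on this bound and on $\mathbf H$.

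Choose inputs $X_i\in\mathbb R^{n_0}$ that attain (1) up to $o(1)$. Put $n=Kn_0$ and $X=(X_1,\dots,X_K)$. Let $\Pi$ be the block shift $(\Pi X)_i=X_{i+1}$, and let $G$ multiply block $i$ by $g_i$. Define $L$ by $e^{-L}=\max_i\nu_i$, and let $\mathbf U_0$ be $X+e^{-L}Z$ without side information. The blocks of $\mathcal A\mathbf U_0$ are independent, and block $i$ has the law of $\sum_sa_sX_{i+s}+e^{-L}Z_i$. Set
$$R_0=\frac1n\sum_iI(X_i;Y_i),\qquad I_0=\frac1n\sum_iI(X;Y_i),\qquad f=\frac1nI(X;U_0).$$
Then
$$I_0\le\tfrac12\log(1+\mathsf{snr}),\qquad R_0\le I_0-f-\Delta(\mathbf U_0),\qquad R_0\le f+\log g_*.\tag{14}$$
The first bound is the power constraint. The second uses the chain rule and $\nu_i\le e^{-L}$. For the third, reveal the interference and note that $\nu_i/|g_i|\ge e^{-L}/g_*$. Adding the bounds gives
$$\Gamma\ge\frac K2\big(\Delta(\mathbf U_0)-\log g_*\big)-o(1).$$
It therefore suffices to prove $\liminf\Delta(\mathbf U_0)\ge\Omega$.

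Since $R_0\ge L/2-C$, (14) also implies $\Delta(\mathbf U_0)\le\delta_0$ for a constant $\delta_0\geq 1$, as well as $f=L/2+O(1)$ and $I_0=L+O(1)$. For $0\le\ell\le L$, define
$$\mathbf U^\ell=\mathbf U_0+e^{-\ell}\mathbf Z,\qquad u(\ell)=\mathsf h(\mathbf U^\ell),\qquad\mathbf W^\ell=G\mathbf U^\ell+\mathcal A\mathbf U^\ell.$$
We have
$$u(\ell)\le\min\{0,L/2-\ell\}+C,\qquad\mathsf h(\mathbf W^\ell)\ge-C.\tag{15}$$
The first bound follows from the power constraint and $\frac1nI(X;U^\ell)\le f$. The second holds because $I_0\ge L-C$ and the blocks of $W^\ell$ are independent noisier versions of the $Y_i$. By (8), $\Delta(\mathbf U^\ell)$ is nondecreasing in $\ell$ and lies in $[0,\delta_0]$.

*Step 2: Windows on which $\Delta$ is nearly constant.* Fix $\kappa\in(0,1/2)$. Consider a window $[\ell,\ell']\subset[0,L]$ whose length $w$ is sufficiently large in terms of $\kappa$, and suppose that
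$$\Delta(\mathbf U^{\ell'})-\Delta(\mathbf U^\ell)\le\kappa^2.\tag{16}$$
We claim that, with $C$ independent of $\kappa$,
$$w-(L-\ell')-C\kappa w\ \le\ u(\ell)-u(\ell')\ \le\ K\ell+C\kappa w.\tag{17}$$

Realize $U^\ell$ as $U^{\ell'}$ plus independent Gaussian noise. Let $\mathbf V$ be $U^{\ell'}-U^\ell$ with side information $U^\ell$. Then
$$\mathsf h(\mathbf V)=u(\ell')-u(\ell)-\ell+O(1).\tag{18}$$
By (7), $\Delta(\mathbf V)\le\kappa^2$. With $\nu=e^{-\ell'}$, we have $\mathbb E|V|^2\le n\nu^2e^{2w}$. If $U_0$ is also revealed, $V$ becomes Gaussian with variance $\nu^2(1-e^{-2w})$ per coordinate. Revealing $U_0$ cannot decrease $D(\mathbf V,\nu\mathbf Z)$, so $D(\mathbf V,\nu\mathbf Z)\le1$.

Lemma 3 thus applies to each $g_i$. The blocks of $\mathbf V$, together with their side information, are independent. Each $D(\mathcal A\mathbf V,g_i\mathbf V)$ is therefore a sum of nonnegative block contributions, and
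$$D(\mathcal A\mathbf V,G\mathbf V)\le\sum_iD(\mathcal A\mathbf V,g_i\mathbf V)\le C\kappa w.\tag{19}$$

Let $S$ collect the vectors $U^\ell$ belonging to the $K$ copies of $U^{\ell'}$ in $W^{\ell'}$. By (15), each carries at most $n(\ell+C)$ nats about its copy. Hence
$$-K\ell-C\le\tfrac1nh(W^{\ell'}|S)=\mathsf h(G\mathbf V+\mathcal A\mathbf V)\le\mathsf h(\mathbf V)+C\kappa w.$$
With (18), this proves the upper bound in (17).

For the lower bound, let $U'$ be the copy that is multiplied by $G$. By the chain rule and (15),
$$\tfrac1nh(U'|W^{\ell'})=2u(\ell')+\Delta(\mathbf U^{\ell'})-\mathsf h(\mathbf W^{\ell'})\le L-2\ell'+C.$$
On the other hand, by (18) and (19),
$$\tfrac1nh(U'|W^{\ell'},S)=\mathsf h(\mathbf V)-D(\mathcal A\mathbf V,G\mathbf V)\ge u(\ell')-u(\ell)-\ell-C\kappa w.$$
Conditioning reduces entropy, so comparing the two displays completes the proof of (17).

*Step 3: Choice of two scales.* Fix $0<\Omega'<\Omega$. Take $k,r,\lambda$ from Lemma 2 and write $|\lambda|=e^{-z}$, so that $z\ge k\Omega'$. Apply Lemma 1 to $\mathbf U_0$ with $\delta=\Delta(\mathbf U_0)$ and $\theta=\kappa$, obtaining $\mathbf U$ and $\mathbf T$. By data processing, $v(\ell):=\mathsf h(\mathbf U+e^{-\ell}\mathbf Z)$ satisfies
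$$0\le u(\ell)-v(\ell)\le k\delta_0/\kappa.$$

Choose $w_0\ge(z+k\delta_0/\kappa)/\kappa$, independent of $\mathsf{snr}$ and large enough for Step 2. Put $w_j=w_0\kappa^{-j}$ and $J=\lceil\delta_0/\kappa^2\rceil$, and assume that $L>2w_J$.

By the pigeonhole principle, one of the windows $[w_j,w_{j+1}]$, $0\le j<J$, satisfies (16). So does one of the windows $[L-w_{j+1},L-w_j]$. In both cases the length $w$ obeys $w\geq w_0$ and $w_j\le2\kappa w$. By (17), $v(\ell)$ falls by at most $C\kappa w$ on the first window, and $v(\ell)+\ell$ rises by at most $C\kappa w$ on the second.

Both functions are monotone, and each window contains at least $w/(2z)$ nonoverlapping intervals of length $z$. We thus find $\ell_1<\ell_2$ with
$$v(\ell_1-z)-v(\ell_1)\le C\kappa z,\qquad v(\ell_2-z)-v(\ell_2)\ge(1-C\kappa)z.\tag{20}$$

*Step 4: Conclusion.* Let $\mathbf T':=\mathbf T+\lambda\Pi^r\mathbf U$. Then
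$$\begin{aligned}
\mathsf h(\mathbf T'+e^{-\ell_1}\mathbf Z)&\ge\mathsf h\big(\mathcal A^k(\mathbf U+e^{-\ell_1}\mathbf Z)\big)\ge v(\ell_1),\\
\mathsf h(\mathbf T'+e^{-\ell_1}\mathbf Z)-\mathsf h(\mathbf T'+e^{-\ell_2}\mathbf Z)&\le v(\ell_1-z)-v(\ell_2-z),\\
\mathsf h(\mathbf T'+e^{-\ell_2}\mathbf Z)-\mathsf h(\mathbf T')&\le D(\mathcal A^k\mathbf U,e^{-\ell_2}\mathbf Z)\le v(\ell_2)-\mathsf h(\mathbf U).
\end{aligned}$$
The first line uses $\Delta\ge0$. The second follows from (4) by removing $\mathbf T$. The third uses (4) and $k$ applications of (8). Combining them with (20), (10), and (11) gives
$$(1-C\kappa)z\le\mathsf h(\mathbf T')-\mathsf h(\mathbf U)\le k\big(\Delta(\mathbf U_0)+C\kappa\big)+C.$$
For small $\kappa$, it follows that
$$\liminf\Delta(\mathbf U_0)\ge(1-C\kappa)\Omega'-C\kappa-C/k.$$
Letting $k\to\infty$, then $\kappa\to0$, and then $\Omega'\uparrow\Omega$ proves (i).

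### B. Proof of (ii)

Fix an integer $l\ge2$ and use block-length $n=ld'-1$. Until the last step, limits are taken as $\mathsf{snr}\to\infty$ with $n$ fixed. Constants $C_n$ may depend on $n$.

*Step 1: Construction.* Equip $E\otimes_{\mathbb Q}\mathbb R$ with the norm $|x|^2=\sum_{\sigma:E\to\mathbb C}|\sigma x|^2$. Let $\pi$ be the orthogonal projection onto the $d'$-dimensional real subspace corresponding to the embeddings that fix $F$. The map $\pi$ is $F$-linear and takes an $F$-basis of $E$ to a real basis.

Since $\tau^K\in F$, we have $\pi(\tau x)=\tau Q\pi(x)$ for an orthogonal $Q$ with $Q^K=I$. Hence $\pi(\alpha_sx)=\alpha_sQ^{s-1}\pi(x)$. We apply these maps componentwise on $E^l$ and identify the range of $\pi$ with $\mathbb R^{n+1}$.

Let $U_1,\dots,U_K$ be i.i.d. on $\mathcal O_E^l$ with probabilities proportional to $e^{-|x|^2/(2R^2)}$. Let $\Theta=\Theta_0+\eta\Xi$, where $\Theta_0=[I_n\ 0]$, $\eta>0$ is small, and the independent random matrix $\Xi$ has a continuous compactly supported density on $\mathbb R^{n\times(n+1)}$. User $j$ sends
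$$X_j=\Theta Q^j\pi(U_j)/R.$$
With $J_i:=\sum_s\alpha_sU_{i+s}\in\mathfrak a^l$, receiver $i$ observes $Y_i=\Theta V_i+\nu_iZ_i$, where
$$V_i=\frac{a_1}{\tau R}\,Q^i\big(\gamma_i\pi(U_i)+\pi(\tau J_i/t)\big).\tag{21}$$
Since $\gamma_i\notin F$, the vector $V_i$ determines the independent pair $(U_i,J_i)$. We now fix $i$ and omit it from the notation.

By Poisson summation, the Gaussian mass of a coset of a fixed lattice is $1+o(1)$ times the Gaussian integral over its affine span divided by the covolume, uniformly in the coset as $R\to\infty$. Apply this to $\mathcal O_E^l$ and to the fibers of the map defining $J$. Up to uniform factors $1+o(1)$, the probabilities of $U$ and $J$ are then Gaussian densities times the covolumes of $\mathcal O_E^l$ and $\mathfrak a^l$. The standard deviation at the embedding $\sigma$ is $R$ for $U$ and $R(\sum_s|\sigma\alpha_s|^2)^{1/2}$ for $J$. By (2),
$$H(J)-H(U)=(n+1)\Omega+o(1).$$

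Writing $p$ for the probability mass function of $V$, we also get
$$\max p\le C_nR^{-2d(n+1)},\qquad\operatorname{Var}(\log p(V))\le Cn$$
for large $R$. Moreover, $V$ converges in law and in all moments to $\mathcal N(0,PI_{n+1})$, where $P=1+g_i^2$.

Choose $R$ so that $H(V)=H(U)+H(J)=\frac n2\log\mathsf{snr}+o(1)$. This choice is the same for all users, and
$$H(J)=\frac n4\log\mathsf{snr}+\frac{n+1}2\,\Omega+o(1).\tag{22}$$

*Step 2: Near collisions.* Let $V'$ be an independent copy of $V$. We claim that, for $0<r\le1$,
$$\mathbb E\big[|V-V'|^{-n};\ 0<|V-V'|\le r\big]\le C_nr+o(1).\tag{23}$$
For $\rho\ge1/R$, comparing the lattice sum over $U$ with an integral gives $\mathbb P(|V-V'|\le\rho)\le C_n\rho^{n+1}$. Summing over dyadic $\rho\le r$ bounds the contribution of these distances by $C_nr$.

For smaller distances, expand (21) in an $F$-basis of $E$, clear a fixed denominator, and apply (D). This bounds $|V-V'|^{-n}$ by a polynomial in $R$ and the norms of $U,J,U',J'$. By the Gaussian tails, the event that one of these norms exceeds $R\log R$ contributes $o(1)$.

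Outside that event, (D) shows that distinct values of $V$ are at least $R^{-2d-\varepsilon}$ apart, for any fixed $\varepsilon>0$ and large $R$. A packing argument and the bound on $\max p$ limit the remaining probability of $0<|V-V'|\le\rho$ to $C_n(\rho R^\varepsilon)^{n+1}$. The dyadic sum over $\rho\le1/R$ is therefore at most $C_nR^{\varepsilon(n+1)-1}$, which vanishes for $\varepsilon<1/(n+1)$. This proves (23).

*Step 3: Output entropy.* Let $\varphi$ be the density of $\nu Z$. Jensen's inequality, applied to the average over $\Theta$ with $(V,Z)$ fixed, gives
$$-h(Y|\Theta)\le\mathbb E\log(B_0+B_1),$$
where
$$B_0=p(V)\varphi(\nu Z),\qquad B_1=\sum_{v\ne V}p(v)\,\mathbb E_\Theta\,\varphi\big(\Theta(V-v)+\nu Z\big).$$
Let $q$ be the density of $\mathcal N(0,PI_n)$ evaluated at $\Theta_0V$. Then
$$-h(Y|\Theta)\le\mathbb E\log q+\log2+\mathbb E\log^+\frac{B_0}q+\mathbb E\log^+\frac{B_1}q.\tag{24}$$
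The first term tends to $-\frac n2\log(2\pi eP)$. Since $P/\nu^2=\mathsf{snr}$, our choice of $R$ makes the mean of $\log(B_0/q)$ tend to zero. Its variance is at most $Cn$, so the third term is at most $C\sqrt n$.

It remains to bound the last term. For $x\ne0$, the vector $\Theta x$ has a density $\psi(y;x)$ that is jointly continuous and at most $C_{n,\eta}|x|^{-n}$. Hence $\mathbb E_\Theta\varphi(\Theta x+\nu z)$ obeys the same bound and tends to $\psi(0;x)$, locally uniformly in $x\neq0$ and $z$. Define
$$b(v):=\mathbb E\,\psi(0;v-\tilde V),\qquad\tilde V\sim\mathcal N(0,PI_{n+1}).$$

Split $B_1$ and $b(V)$ by a continuous cutoff at distance about $r$. The near parts have expectation at most $C_{n,\eta}r+o(1)$, by (23) and by direct integration, respectively. The far parts are bounded, and their difference tends to zero locally uniformly in $(V,Z)$ by weak convergence. Letting $r\to0$ shows that $\mathbb E|B_1-b(V)|\to0$.

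Now use
$$\log^+\frac{B_1}q\le\log^+\frac{b(V)}q+\log\Big(1+\frac{|B_1-b(V)|}q\Big).$$
The last term tends to zero in probability and is at most $|B_1-b(V)|+C_n(1+|V|^2)$, which is uniformly integrable. Its mean therefore vanishes.

Finally, $b(v)$ is the density of $\Theta(v-\tilde V)$ at zero. This is the average over $\Theta$ of the $\mathcal N(0,P\Theta\Theta^T)$ density at $\Theta v$. Since $\|\Theta-\Theta_0\|\le C_n\eta$, we have $\log(b(V)/q)\le C_n\eta(1+|V|^2)$. For sufficiently small fixed $\eta$, (24) thus yields
$$h(Y|\Theta)\ge\frac n2\log(2\pi eP)-C\sqrt n\tag{25}$$
for all large $\mathsf{snr}$.

*Step 4: Rates.* We have $h(Y_i|X_i,\Theta)\le H(J_i)+\frac n2\log(2\pi e\nu_i^2)$. With (22) and (25), this gives
$$\frac1nI(X_i;Y_i|\Theta)\ge\frac14\log\mathsf{snr}-\frac{n+1}{2n}\,\Omega-\frac C{\sqrt n}.$$
Fix a realization of $\Theta$ for which the sum over $i$ is at least its mean. For small $\eta$ and large $\mathsf{snr}$, every realization gives $\mathbb E|X_j|^2\le n+2$. Meeting the power constraint therefore costs $O(1/n)$ in rate. Applying (1) and letting $l\to\infty$ proves (ii). $\blacksquare$

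To verify Remark 4, let all $|g_i|=g>1$, so that all $\nu_i=\nu$. Add to each input an independent Gaussian vector of variance $\beta\nu^2$ per coordinate, which costs vanishing power. Choose $R$ as above, with $\mathsf{snr}$ replaced by $\mathsf{snr}/(1+(1+g^2)\beta)$. Then (25) still holds, and the noise variance in Step 4 becomes $(1+\beta)\nu^2$. The rate bound for each user increases by
$$\tfrac14\log\big(1+(1+g^2)\beta\big)-\tfrac12\log(1+\beta),$$
which equals $\frac12\log\frac{1+g^2}{2g}$ at $\beta=(g^2-1)/(g^2+1)$.
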